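# Socially Fair $k$-Means Without the Factor $m$

Claude

*Autonomous unpublished manuscript*

## Abstract

Socially fair $k$-means asks for $k$ centers in $\mathbb R^d$ that minimize the largest average clustering cost among $m$ groups. Ghadiri, Samadi and Vempala showed that a $c$-approximation for $k$-means gives an $mc$-approximation for this problem. We remove the factor $m$ for every fixed number of groups. In arbitrary dimension, we give a polynomial-time $(14/5+\epsilon)$-approximation. The best earlier ratios we know are $22/3+\epsilon$ for two groups and about $98$ for many groups. In fixed dimension, we show that a $c$-approximation for $k$-means gives a $(c+\epsilon)$-approximation for the fair problem, which therefore has a polynomial-time approximation scheme.

## 1 Introduction

The $k$-means objective measures how well a set of centers represents a population on average. A good average can hide a much higher cost for one demographic group. Ghadiri, Samadi and Vempala [11], and independently Abbasi, Bhaskara and Venkatasubramanian [1], therefore proposed to minimize the average cost of the worst-off group.

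Theorem 1 of [11] approximates this objective by running a $k$-means algorithm on the sum of the group costs. The whole sum may fall on one group, so the reduction loses a factor of $2$ for two groups and $m$ for $m$ groups. This happens even with an exact $k$-means algorithm.

> *Can every group be served as well as we know how to serve a single population?*

### 1.1 Our results

We show that it can, for any fixed number of groups.

**Theorem 1.** *For fixed $m$ and $\epsilon>0$, there is a randomized polynomial-time algorithm for fair $k$-means that outputs at most $k$ centers and, with probability at least $1/2$, has ratio at most $14/5+\epsilon$. Both $k$ and $d$ are part of the input.*

This ratio is below the $11/3+\epsilon$ of [7] for ordinary Euclidean $k$-means. It is also below $1+8/e\approx3.94$, which cannot be beaten in general metrics unless $\mathrm P=\mathrm{NP}$ [14].

**Theorem 2.** *Fix $m$, $d$, $c\ge1$ and $\epsilon>0$. If $k$-means in $\mathbb R^d$ has a polynomial-time $c$-approximation, then fair $k$-means in $\mathbb R^d$ has a polynomial-time $(c+\epsilon)$-approximation.*

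In fixed dimension, $k$-means has a polynomial-time $(1+\epsilon)$-approximation for every fixed $\epsilon>0$ [9, 10]. This gives the following.

**Corollary 3.** *For fixed $m$ and $d$, fair $k$-means has a polynomial-time approximation scheme.*

### 1.2 Objective and Algorithm

Let $U=A_1\cup\dots\cup A_m$ be a multiset of $n$ rational points. The groups may overlap. For a set of centers $C$, let
$$f_j(C)=\frac1{|A_j|}\sum_{p\in A_j}\operatorname{dist}(p,C)^2,\qquad \Phi(C)=\max_j f_j(C),\qquad \mathrm{OPT}=\min_{|C|\le k}\Phi(C).$$
We also use the sum
$$g(C)=\sum_jf_j(C)=\sum_pw_p\operatorname{dist}(p,C)^2,\qquad w_p=\sum_{j:\,p\in A_j}\frac1{|A_j|}.$$
For fixed $m$, these weights can be simulated by polynomially many copies of the points. We assume that $U$ has more than $k$ distinct points and that $\epsilon\le1/20$. A *constant* may depend on $m$ and $\epsilon$, and in Section 4 also on $c$ and $d$.

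Both theorems depend on the number $q$ of centers that an optimal solution can give up cheaply. If $q$ is small, enumeration finds a nearly optimal partition. If $q$ is large, we start with $k-q$ centers and use the other $q$ to absorb rounding errors.

> **Algorithm 1: Fair-Round**
> 1. Generate the solutions of Proposition 6.
> 2. For each $q=1,\dots,k-2$:
>    - solve the fair linear program with $k-q$ centers;
>    - run the random process of Section 3 for constant time;
>    - round the remaining fractional centers by Lemma 11.
> 3. Return the best generated solution with at most $k$ centers.

### 1.3 Related Work

**The $k$-means objective.** Local search gives a constant ratio [15]. In high dimension, recent work reached $3+\ln2+\epsilon$ [3] and then $11/3+\epsilon$ [7].

Our rounding builds on that of Byrka et al. [6, 7]. They repeatedly open a random fractional center and erase the centers whose nearest unit of mass contains it. Their potential with a backup distance and their splitting of large operations are both used here. Potentials with pairwise terms [7], or with coefficients that depend on the surviving mass [19], have been used for $k$-median. Our process differs in also penalizing the displacement of the *mean* of the chosen unit of mass. Our potential tracks a variance.

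**Social fairness.** Makarychev and Vakilian [18] gave an $O(\log m/\log\log m)$-approximation. For fixed $m$, Ghadiri, Singh and Vempala [12] obtained $(5+2\sqrt6+\epsilon)^2\approx98$. Combining [11] with [7] gives $11m/3+\epsilon$, and combining it with [9, 10] gives $m+\epsilon$ in fixed dimension. The approximation scheme of [2] takes time exponential in $k$.

**Other tools.** Separating instances by the cost of deleting centers follows [4, 8, 17]. Lemma 11 adapts the iterative rounding of Krishnaswamy, Li and Sandeep [16], which [12] applied to social fairness. Lemma 12 is a version of the Voronoi separators of Bhattiprolu and Har-Peled [5]. We prove the forms that we need.

## 2 Structure of Fair Solutions

### 2.1 Candidate Centers

We first restrict the centers to a finite set, using the sampling argument of [13].

**Lemma 4.** *In polynomial time one can construct a set $\mathcal F\supseteq U$ that contains a solution of value at most $(1+3\epsilon)^2\,\mathrm{OPT}$.*

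*Proof.* Call the mean of a multiset of $\lceil\epsilon^{-2}\rceil$ data points a *sample mean*. Let $\mathcal F$ consist of the convex combinations of $m$ sample means whose coefficients are multiples of $1/\lceil mn/\epsilon\rceil$.

Consider an optimal cluster with center $o$. For each group $j$ that meets it, let $\mu_j$ and $\sigma_j^2$ be the mean and variance of that group's points in the cluster. A random sample mean of these points has expected squared distance at most $\epsilon^2\sigma_j^2$ from $\mu_j$. Hence some sample mean $\hat\mu_j$ of them is within $\epsilon\sigma_j$ of $\mu_j$.

Let $o'$ be the projection of $o$ onto the convex hull of the $\hat\mu_j$. Then $\|o'-\mu_j\|\le\|o-\mu_j\|+2\epsilon\sigma_j$, and so
$$\sigma_j^2+\|o'-\mu_j\|^2\le(1+2\epsilon)^2\big(\sigma_j^2+\|o-\mu_j\|^2\big).$$
Every point of the cluster is within $\sqrt{n\,\mathrm{OPT}}$ of $o$. Thus rounding the coefficients of $o'$ moves it by at most $\epsilon\sqrt{\mathrm{OPT}}$. After doing this in every cluster, Minkowski's inequality gives $\sqrt{f_j}\le(1+3\epsilon)\sqrt{\mathrm{OPT}}$ for all $j$. ∎

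### 2.2 Spare Centers

Let $C^*$ be a best set of $k$ centers in $\mathcal F$. For the analysis, scale so that $\Phi(C^*)=1$.

Delete centers from $C^*$ one at a time, always choosing one whose deletion increases $g$ least. The cost of deleting a center can only grow as others are deleted, so the increases satisfy $t_1\le\dots\le t_{k-1}$. Let $q$ be the largest index with $qt_q\le\epsilon$, or $0$ if there is none. Let $Z$ be the set left after $q$ deletions. Then
$$|Z|=k-q,\qquad \Phi(Z)\le1+\epsilon,\qquad g(Z)\le2m.$$

If $|Z|=1$, the best single center in $\mathcal F$ has value at most $1+\epsilon$. We always try that solution, so assume $|Z|\ge2$. Then deleting any center of $Z$ increases $g$ by more than $\epsilon/(q+1)$. For $z\in Z$, put $L_z=\operatorname{dist}(z,Z\setminus\{z\})$.

A *fractional solution* is a finitely supported measure $\nu$ of mass at least one. Define $g(\nu)$ by assigning each point to its nearest unit of $\nu$. The next lemma says that every cheap fractional solution nearly contains $Z$.

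**Lemma 5.** *Let $0<\gamma\le1$ and $\eta_z=\big(1-\nu(B(z,\gamma L_z))\big)_+$. Then*
$$\sum_{z\in Z}\eta_z\le\frac{5(q+1)}{\epsilon\gamma^2}\big(2m+g(\nu)\big).$$

*Proof.* Let $w_z$ be the weight of the cluster of $z$ in $Z$. Let $g_z$ and $g'_z$ be its contributions to $g(Z)$ and $g(\nu)$. Moving this cluster to the nearest other center shows that
$$\epsilon/(q+1)\le g_z+2w_zL_z^2.$$
Each point $p$ of the cluster uses mass at least $\eta_z$ at locations $o$ outside the ball. These satisfy $\gamma^2L_z^2\le2\|p-z\|^2+2\|p-o\|^2$. Hence $\eta_zw_zL_z^2\le2(g_z+g_z')/\gamma^2$. Together the two bounds give $\eta_z\epsilon/(q+1)\le5(g_z+g_z')/\gamma^2$. Now sum over $z$. ∎

**Proposition 6.** *For every constant $q_0$, one can generate in polynomial time a list of solutions that, if $q\le q_0$ or $|Z|=1$, contains one of value at most $(1+\epsilon)^2/(1-4\epsilon)^2$.*

*Proof.* Include the best single center in $\mathcal F$, which handles $|Z|=1$.

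Compute a constant-factor approximation $P$ for $g$ with $k$ centers [15]. By Lemma 5, all but a constant number of the centers $z\in Z$ have a center $\hat z\in P$ within distance $\epsilon L_z$. For the others, put $\hat z=z$. The set $Q=\{\hat z:z\in Z\}$ is obtained from $P$ by a constant number of deletions and of insertions from $\mathcal F$.

Enumerate all such sets of size at most $k$. For each, assign the points to their nearest centers. Then find the best fair centers for this partition to within a factor $1+\epsilon$. This is a convex program, namely the center step of Fair-Lloyd [11].

For the correct $Q$, suppose that $p$ is assigned to $\hat z$ while its nearest center in $Z$ is $z'\ne z$. Then $L_z,L_{z'}\le\|z-z'\|\le2\|p-z\|$, so
$$\|p-z\|\le\|p-z'\|+\epsilon(L_z+L_{z'})\le\|p-z'\|+4\epsilon\|p-z\|.$$
Thus this partition, with centers $Z$, has value at most $\Phi(Z)/(1-4\epsilon)^2$. ∎

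From now on we assume that $q$ exceeds a sufficiently large constant $q_0$.

## 3 Computing Fair Centers via Rounding

Write $\mathcal F=\{c_1,c_2,\dots\}$ and solve the linear program
$$\begin{aligned}\min\ V\quad\text{s.t.}\quad&\frac1{|A_j|}\sum_{p\in A_j}\sum_ix_{pi}\|p-c_i\|^2\le V\quad(j\in[m]),\\&\sum_ix_{pi}=1,\qquad 0\le x_{pi}\le y_i,\qquad\sum_iy_i=k-q.\end{aligned}$$
The set $Z$ shows that $V\le1+\epsilon$. Also $V>0$, since there are more than $k$ distinct points.

A *state* consists of a set $O$ of open centers and numbers $0\le x_{pi}\le y_i$ with $\sum_ix_{pi}\le1$. We start from the LP solution and $O=\{c_0\}$, where $c_0$ is any data point. The extra index $0$ has $y_0=1$ and $x_{p0}=0$ at all times. Below, $e$ ranges over all indices with $y_e>0$, and $i$ ranges over those other than $0$.

### 3.1 Lists

The *list* of $i$ is a vector $h^i$ that minimizes the convex quadratic
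$$\sum_eh_e\|c_e-c_i\|^2+\frac34\Big\|\sum_eh_ec_e-c_i\Big\|^2\quad\text{subject to}\quad0\le h_e\le y_e,\ \ \sum_eh_e=1.$$
Put $\bar c_i=\sum_eh^i_ec_e$ and $a_i=c_i-\frac34(\bar c_i-c_i)$. At the optimum, the derivative in $h_e$ is $\|c_e-a_i\|^2$ plus a term independent of $e$. Therefore
$$h^i_e>0\ \text{ and }\ h^i_{e'}<y_{e'}\quad\Longrightarrow\quad\|c_e-a_i\|\le\|c_{e'}-a_i\|.\tag{1}$$

The process runs in continuous time. Each index $e$ has an *intensity* $n_e\ge1$, specified in Section 3.3. Event $e$ occurs at rate $n_ey_e$. It adds $c_e$ to $O$ and, for every $i$, multiplies $y_i$ and all $x_{pi}$ by
$$1-\frac{h^i_e}{n_ey_e}.$$
Lists and intensities are recomputed after each event. Since $\sum_eh_e^i=1$,
$$\mathbb E\,x_{pi}(t)=\exp(-t)\,x_{pi}(0).\tag{2}$$

### 3.2 The Cost of One Point

Fix a point $p$, place it at the origin, and write $x_i=x_{pi}$. Let
$$s=\sum_ix_i,\qquad\delta=1-s,\qquad b=\operatorname{dist}(p,O)^2,$$
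$$D=\sum_ix_i\|c_i\|^2,\qquad X(x)=\frac12\sum_{i,i'}x_ix_{i'}\|c_i-c_{i'}\|^2.$$
The *potential* of $p$ is
$$\varphi=2.1\,D+0.7\,X(x)+\delta b.$$
Initially $\delta=0$ and $X\le D$, so $\varphi\le\frac{14}5D$.

When $s>0$, define
$$\mu=\frac1s\sum_ix_ic_i,\qquad u_e=c_e-\mu,\qquad v=\frac1s\sum_ix_i\|u_i\|^2.$$
Then $\sum_ix_iu_i=0$, $D=s(v+\|\mu\|^2)$ and $X=s^2v$.

We first show that every list contains a good substitute for the assignment $x$.

**Lemma 7.** *Suppose $s>0$. For each $i$ there is a vector $0\le\sigma^i\le h^i$ of total mass $s$ such that, for every $\xi\in\mathbb R^d$,*
$$\sum_e(\sigma^i_e-x_e)\|c_e-\xi\|^2\le\frac{2s}3\Big\|\frac34u_i+c_i-\xi\Big\|^2+\frac38s\delta v.$$

*Proof.* Write $h=h^i$ and $t=\sum_e(x_e-h_e)_+$. Then $\sum_e(h_e-x_e)_+=t+\delta$. If $t=0$, take $\sigma=x$. Otherwise put $\theta=t/(t+\delta)$ and
$$\sigma_e=\min(h_e,x_e)+\theta(h_e-x_e)_+.$$
Passing from $x$ to $\sigma$ moves mass from indices with $h_e<y_e$ to indices with $h_e>0$. By (1), $\sum_e(\sigma_e-x_e)\|c_e-a_i\|^2\le0$.

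Let $W=\sum_e(x_e-h_e)_+u_e$. Then
$$\sum_e(\sigma_e-x_e)c_e=\theta(\bar c_i-\mu)-(1-\theta)W.$$
With $G=u_i+\frac43(c_i-\xi)$, we have $\bar c_i-\mu=G-\frac43(a_i-\xi)$. Hence the left side of the lemma is at most
$$2\langle a_i-\xi,\ \theta G-(1-\theta)W\rangle-\frac{8\theta}3\|a_i-\xi\|^2\le\frac3{8\theta}\|\theta G-(1-\theta)W\|^2.\tag{3}$$

To bound $W$, write $(x_e-h_e)_+=\rho_ex_e$ with $\rho_e\in[0,1]$. Then $W=\sum_ex_e(\rho_e-t/s)u_e$ and $\sum_ex_e(\rho_e-t/s)^2\le t-t^2/s$. By Cauchy–Schwarz, $\|W\|^2\le t(s-t)v$.

Since $(1-\theta)t=\theta\delta$, it follows that $(1-\theta)^2\|W\|^2\le\theta(1-\theta)(s-t)\,\delta v$. A second use of Cauchy–Schwarz gives
$$\|\theta G-(1-\theta)W\|^2\le\big(\theta^2+\theta(1-\theta)(s-t)\big)\big(\|G\|^2+\delta v\big)=\theta s\big(\|G\|^2+\delta v\big).$$
Substituting in (3) finishes the proof. ∎

**Lemma 8.** *In every state there are explicit numbers $\Delta_p(e)$, independent of the intensities, such that event $e$ increases $\varphi$ by at most $\Delta_p(e)/n_e$, and*
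$$\sum_ey_e\Delta_p(e)\le0,\qquad\sum_ey_e|\Delta_p(e)|\le4\varphi.$$

*Proof.* If $s=0$, take $\Delta_p=0$. Assume $s>0$.

*One event.* For $0\le r\le x$ and any vector $\omega$, we have $X(r)\le s\sum_ir_i\|u_i-\omega\|^2$. Therefore
$$X(x)-X(x-r)=s\sum_ir_i(v+\|u_i\|^2)-X(r)\ge s\sum_ir_i\big(v+2\langle u_i,\omega\rangle-\|\omega\|^2\big).\tag{4}$$
Event $e$ removes at least $r_i=x_i\sigma^i_e/(n_ey_e)$ from $x_i$. As $X$ is monotone, we may use (4) with this $r$ and $\omega=u_e/3$.

The new value of $b$ is at most both $b$ and $\|c_e\|^2$. We use the second bound for the masses $r_i$ and for a part $\delta x_e/(n_ey_e)$ of the old deficit $\delta$. We use the first bound for the rest of the new deficit. Put $\beta=0.7s$ and
$$Q_i(o)=\|o\|^2-\beta\Big(v+\frac23\langle u_i,o-\mu\rangle-\frac19\|o-\mu\|^2\Big).$$
Then $\varphi$ increases by at most $\Delta_p(e)/n_e$, where
$$y_e\Delta_p(e)=\delta x_e(\|c_e\|^2-b)+\sum_ix_i\Big[(h^i_e-\sigma^i_e)b-2.1\,h^i_e\|c_i\|^2+\sigma^i_eQ_i(c_e)\Big].\tag{5}$$

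*The sum over events.* When we sum (5) over $e$, the terms containing $b$ cancel. Also $\sum_{i,e}x_ix_eQ_i(c_e)=sD-\frac89\beta s^2v$. Hence
$$\sum_ey_e\Delta_p(e)=-1.1\,D-\frac89\beta s^2v+\sum_ix_i\sum_e(\sigma^i_e-x_e)Q_i(c_e).$$
Let $\alpha=1+\beta/9$. Up to an additive constant, $Q_i(o)=\alpha\|o-\xi_i\|^2$, where $\alpha(\xi_i-\mu)=\beta u_i/3-\mu$. Thus
$$\alpha\Big(\frac34u_i+c_i-\xi_i\Big)=\Big(\frac74-\frac{5\beta}{36}\Big)u_i+\mu.$$
Lemma 7 and $\sum_ix_iu_i=0$ now give
$$\sum_ey_e\Delta_p(e)\le s\|\mu\|^2\Big(\frac{2s}{3\alpha}-1.1\Big)+s^2v\Big(H(\beta)+\frac38\alpha\delta-\frac89\beta-\frac{1.1}s\Big),$$
where
$$H(\beta)=\frac{(7/4-5\beta/36)^2}{3/2+\beta/6}.$$

The first bracket is negative. The function $H$ is convex, with $H(0)<2.05$ and $H(0.7)<1.69$. So $H(\beta)\le1.69+0.36\delta$. Moreover,
$$\tfrac38\alpha\le0.41,\qquad\tfrac89\beta\ge0.62(1-\delta),\qquad1/s\ge1+\delta+\delta^2.$$
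The second bracket is therefore at most $-0.03+0.29\delta-1.1\delta^2$. This is negative, because $0.29^2<4\cdot0.03\cdot1.1$.

*Absolute values.* We have $Q_i\ge-\beta(v+\|u_i\|^2)$. So the negative terms of (5), summed over $e$, have total size at most $s\delta b+2.1D+2\beta s^2v\le2\varphi$. The positive terms total no more, since the whole sum is nonpositive. ∎

### 3.3 The Process Is Well-Behaved

Lemma 8 controls expectations. We need one outcome that is good for all groups and opens few centers.

Let $\nu$ have mass $y_e$ at each $c_e$, plus one unit at the center opened by each past event. Let $K$ be its total mass, so that initially $K=|Z|+1$. Put
$$\kappa_e=\frac1{y_e}\sum_iy_ih^i_e,\qquad T=\sum_ey_e|1-\kappa_e|.$$
Event $e$ changes $K$ by $1-\kappa_e/n_e$, and $\sum_ey_e(1-\kappa_e)=y_0=1$. The next lemma lets us bound the fluctuations of $K$ in terms of $q$, even when $q$ is much smaller than $k$.

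**Lemma 9.** *With $\eta_z$ as in Lemma 5 for $\gamma=1/16$,*
$$T\le2+6(K-|Z|)+10\sum_z\eta_z.$$

*Proof.* Let $B_z=B(z,\gamma L_z)$, and let $B_z^+$ be the open ball of radius $L_z/2$ around $z$. The balls $B_z^+$ are disjoint. Define
$$E=K-|Z|+\sum_z\eta_z=K-\sum_z\min\{1,\nu(B_z)\},\qquad E_z=\nu(B_z^+)-\min\{1,\nu(B_z)\}.$$
Then $E_z\ge0$ and $\sum_zE_z\le E$.

Since $\sum_ey_e(1-\kappa_e)\ge0$, we have $T\le2\sum_ey_e(1-\kappa_e)_+$. In this sum, index $0$ contributes at most $1$, and the indices outside all $B_z$ contribute at most $E$.

Let $Y_z=\sum_{c_i\in B_z}y_i$. If $B_z$ contains an open center or $Y_z\ge2$, its nonzero indices contribute at most $Y_z\le2E_z$. Otherwise $\nu(B_z)=Y_z<2$. Keeping only the terms of $\kappa_e$ with $c_i\in B_z$, we bound the contribution by
$$Y_z\eta_z+\sum_{c_i\in B_z}y_i\sum_{c_e\in B_z}(y_e-h^i_e).\tag{6}$$

Suppose the inner sum is positive. Choose $c_e\in B_z$ with $h_e^i<y_e$, and let $\rho=\|c_e-a_i\|$. By (1), the list of $i$ lies within distance $\rho$ of $a_i$. Thus $\|a_i-c_i\|=\frac37\|\bar c_i-a_i\|\le\rho/2$. This gives $\rho\le2\gamma L_z+\rho/2$, so $\rho\le4\gamma L_z$.

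The list therefore lies within $7\gamma L_z$ of $z$, inside $B_z^+$. So the inner sum is at most $\nu(B_z^+)-1\le E_z$, and (6) is at most $2\eta_z+2E_z$. Altogether $T\le2(1+3E+2\sum_z\eta_z)$. ∎

Let $\tau=\ln(1000m/\epsilon)$. For a small constant $\zeta>0$, use the intensities
$$n_e=1+\zeta|1-\kappa_e|+\frac1{\zeta V}\sum_pw_p|\Delta_p(e)|.$$
An event with a large effect is thus replaced by more frequent events with smaller effects. Write $\varphi_j$ and $D_j$ for the averages of $\varphi$ and $D$ over $A_j$.

**Proposition 10.** *For suitable constants $\zeta$ and $q_0$, with probability at least $3/5$ the state at time $\tau$ satisfies*
$$K\le k-m,\qquad\varphi_j\le(14/5+\epsilon)V,\qquad D_j\le\epsilon V/100\qquad(j\in[m]).$$

*Proof.* On a fixed instance, the total event rate is bounded. A sum of bounded increments over the events is therefore its integrated drift plus a mean-zero martingale. The variance of this martingale is the expected integral of $\sum_e(\text{rate})(\text{increment})^2$.

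*Costs.* Let $\Delta_j(e)$ be the average of $\Delta_p(e)$ over $A_j$. The increments $\Delta_j(e)/n_e$ have absolute value at most $\zeta V$ and nonpositive drift. Hence $\varphi_j(t)\le\frac{14}5V+M_j(t)$ for a mean-zero martingale $M_j$. In particular, $\mathbb E\varphi_j(t)\le3V$. By Lemma 8,
$$\operatorname{Var}M_j(\tau)\le\int_0^\tau4\zeta V\,\mathbb E\varphi_j(t)\,dt\le12\zeta\tau V^2.$$
If $\zeta\le\epsilon^2/(120m\tau)$, Chebyshev's inequality shows that the bounds on $\varphi_j$ fail with total probability at most $1/10$. By (2) and Markov's inequality, the same is true of the bounds on $D_j$.

*Number of centers.* The drift of $K$ is
$$\Gamma=\sum_ey_e(n_e-\kappa_e)=1+\sum_ey_e(n_e-1)\le1+\zeta T+\frac4{\zeta V}\sum_j\varphi_j.$$
It is positive, so $\mathbb EK(t)$ increases with $t$. Put $S=\mathbb EK(\tau)-|Z|$.

Each point can use $x$ together with mass $\delta$ at its nearest open center. So $g(\nu)\le\sum_j\varphi_j$. Lemmas 5 and 9 then give $\mathbb ET(t)\le6S+C_1q$ for $t\le\tau$, where the constant $C_1$ does not depend on $\zeta$. Integrating the drift,
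$$S\le1+\tau(1+12m/\zeta)+\zeta\tau(6S+C_1q).$$
Fix $\zeta$ so that also $\zeta\tau\le\min\{1/12,\,1/(200C_1)\}$. Then $S\le q/100+O(1)\le q/40$ for large $q_0$. By Markov's inequality, the integrated drift exceeds $q/4$ with probability at most $1/10$.

The martingale part of $K$ has variance $O(q)$, because
$$\sum_ey_e\frac{(n_e-\kappa_e)^2}{n_e}\le\sum_ey_e\Big(2(n_e-1)+\frac2\zeta|1-\kappa_e|\Big)\le2\Gamma+\frac{2T}\zeta.$$
For large $q_0$, it exceeds $q/4$ with probability at most $1/10$. Outside these two events, $K\le k-q+1+q/2\le k-m$. ∎

### 3.4 Rounding the Remainder

The remaining fractional cost $D_j$ is tiny, so we can afford a large factor on it. We must not lose any factor on the terms $\delta b$.

**Lemma 11.** *From any state, one can find in polynomial time a set $C$ of at most $K+m$ centers with $f_j(C)\le100D_j+\varphi_j$ for every $j$.*

*Proof.* Discard index $0$. Split the other indices into polynomially many co-located copies so that $x_{pi}\in\{0,y_i\}$. Let $r_{pi}$ be $\|p-c_i\|$ rounded up to a power of two, with zero left unchanged.

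We maintain a set $I_p$ and a number $b_p$ for each point, and a family $\mathcal J$ of disjoint labeled sets. Initially $I_p=\{i:x_{pi}>0\}$, $b_p=\operatorname{dist}(p,O)^2$ and $\mathcal J=\emptyset$. Define
$$\ell_p(y)=25\sum_{i\in I_p}y_ir_{pi}^2+(1-y(I_p))\,b_p.$$
Minimize $\sum_iy_i$ over $y\ge0$, subject to
$$y(I_p)\le1\ \ (p\in U),\qquad y(J)=1\ \ (J\in\mathcal J),\qquad\frac1{|A_j|}\sum_{p\in A_j}\ell_p(y)\le100D_j+\varphi_j\ \ (j\in[m]).$$
Here $D_j$ and $\varphi_j$ keep their values from the given state, which is feasible.

Take an optimal vertex. If $y(I_p)=1$ for some $p$, let $r=\max_{i\in I_p}r_{pi}$ and do the following.

1. If $I_p$ meets no member of $\mathcal J$ with label at most $r$, delete the members it meets and insert a copy of $I_p$ with label $r$.
2. Set $b_p=25r^2$, and remove from $I_p$ the indices with $r_{pi}=r$.

This leaves $\ell_p(y)$ unchanged, so $y$ stays feasible. Solve the program again and repeat. Each step shrinks some $I_p$, so there are polynomially many steps.

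At the end, no constraint $y(I_p)\le1$ is tight. The support of the vertex therefore has size at most $|\mathcal J|+m\le\sum_iy_i+m$. Let $C$ consist of this support and $O$. Then $|C|\le K+m$.

Consider a step for $p$ with value $r$. Just after it, some member of $\mathcal J$ with label at most $r$ contains a location within $r$ of $p$. A member has diameter at most twice its label. It is deleted only in favor of an intersecting member with at most half its label. Every final member meets $C$, so
$$\operatorname{dist}(p,C)\le r+2r(1+\tfrac12+\tfrac14+\cdots)=5r.$$
Thus $\operatorname{dist}(p,C)^2\le b_p$ for every $p$, whether or not it was processed. It follows that $\ell_p(y)$ is a convex combination of upper bounds on $\operatorname{dist}(p,C)^2$. ∎

*Proof of Theorem 1.* If $q\le q_0$ or $|Z|=1$, apply Proposition 6. Otherwise, for the correct $q$, Proposition 10 and Lemma 11 give at most $k$ centers of value at most $(14/5+2\epsilon)(1+\epsilon)$, with probability at least $3/5$. Lemma 4 and a rescaling of $\epsilon$ give the stated ratio.

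A successful run has at most $k$ events, so we abort longer runs. Each event requires polynomially many convex quadratic programs, which are solvable in polynomial time. To control bit lengths, we sample with polynomial precision and round $x$ and $y$ down to polynomially many bits after each event. Our estimates hold in every state, and $V$ has polynomial bit length. So this adds only exponentially small errors to the ratio and the success probability. ∎

## 4 A Reduction to $k$-Means in Fixed Dimension

A $k$-means algorithm yields a distribution over solutions that is fair in expectation. In fixed dimension, we can cut these solutions into small pieces and assemble one fair solution from the pieces.

### 4.1 Separating the Centers

**Lemma 12.** *Fix $d$. Given a finite set $Y\subset\mathbb R^d$ and an integer $r\ge2\cdot5^d$, one can find in polynomial time a set $S$ of $O_d(|Y|r^{-1/d})$ points and a partition of $Y\setminus S$ into parts of size at most $r$, such that every closed ball meeting two parts contains a point of $S$.*

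*Proof.* Suppose $N=|Y|>r$. Take a smallest axis-parallel cube that is centered at a point of $Y$ and contains at least $N/(2\cdot5^d)$ points. Let $a>0$ be half its side length. The doubled cube is covered by $5^d$ cubes of side $4a/5$. By minimality, it contains at most $N/2$ points.

Divide the region between the two cubes into $M=\lceil N^{1/d}\rceil$ concentric layers of width $\ell=a/M$. Some layer contains at most $N/M$ points. Put these points in $S$. Also put in $S$ a grid of $O_d(M^{d-1})$ points that is $\ell/4$-dense in the middle surface of this layer.

A ball containing points on both sides of the layer has radius at least $\ell/2$. If we reduce its radius by $\ell/4$, it still meets the middle surface. So the original ball contains a grid point.

Recurse on the two sides, each of which has at most $(1-1/(2\cdot5^d))N$ points. A step on $N$ points adds $O_d(N^{-1/d})$ points to $S$ per point of its input. For each point of $Y$, these charges are bounded by a geometric series with sum $O_d(r^{-1/d})$. ∎

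### 4.2 Combining the Solutions

Lemma 12 applied to all centers could add far more than $q$ points. We therefore first make the solutions agree on all but $O(q)$ centers.

**Lemma 13.** *Using a $c$-approximation for $k$-means, one can find a constant number of solutions $P_a'=Q\cup Y_a$ and a distribution $\pi$ on them, such that $|Q|+|Y_a|=k-q$, $|Y_a|=O(q)$ and*
$$\sum_a\pi_af_j(P'_a)\le c':=c(1+\epsilon)^2\Big(\frac{1+8\epsilon}{1-8\epsilon}\Big)^2\qquad(j\in[m]).$$

*Proof.* Let $N=\lceil m/\epsilon\rceil$. For each $\lambda\in\{1,\dots,N\}^m$, run the algorithm on $\sum_j\lambda_jf_j$ with $k-q$ centers. Call the outputs $P_1,P_2,\dots$, padded to exactly $k-q$ centers. Comparison with $Z$ shows that the output for $\lambda$ has weighted cost at most $c(1+\epsilon)\sum_j\lambda_j$. In particular, $g(P_a)=O(1)$.

Given a probability vector $\rho$, choose $\lambda_j=\max\{1,\lceil N\rho_j\rceil\}$. The corresponding output satisfies $\sum_j\rho_jf_j(P_a)\le c(1+\epsilon)^2$. By the minimax theorem, there is a distribution $\pi$ with $\sum_a\pi_af_j(P_a)\le c(1+\epsilon)^2$ for all $j$. A linear program finds it.

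For $o\in P_1$, let $\ell_o=\operatorname{dist}(o,P_1\setminus\{o\})$. Call $o$ *shared* if every $P_a$ has exactly one center $o^a$ in $B(o,\ell_o/3)$, and $\|o^a-o\|\le\epsilon\ell_o$.

We claim that all but $O(q)$ centers of $P_1$ are shared. By Lemma 5, for all but $O(q)$ centers $z\in Z$, every $P_a$ meets $B(z,\epsilon L_z/5)$. The open balls of radius $L_z/2$ around the centers $z$ are disjoint, and $|P_1|=|Z|$. So, with $O(q)$ further exceptions, such a ball contains exactly one center $o$ of $P_1$. Then $\ell_o\ge2L_z/5$, and every $P_a$ has a center within $\epsilon\ell_o$ of $o$. The balls $B(o,\ell_o/3)$ are also disjoint. By the same counting, only $O(q)$ of them contain a second center of some $P_a$. This proves the claim.

For each shared $o$, replace every $o^a$ by $\bar o=\sum_a\pi_ao^a$. Let $Q$ be the set of these averages, and let $Y_a$ be the rest of $P_a$.

Suppose a data point $p$ is within $\ell_o/8$ of a shared center $o$. Then $o^a$ is its nearest center in $P_a$ for every $a$, and $\|p-\bar o\|^2\le\sum_a\pi_a\|p-o^a\|^2$. So its expected cost does not increase. For any other $p$, every shared $o$ satisfies
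$$\|p-\bar o\|\le(1+8\epsilon)\|p-o\|\le\frac{1+8\epsilon}{1-8\epsilon}\|p-o^a\|.\qquad∎$$

*Proof of Theorem 2.* We run Proposition 6 and also try every value of $q$, so we may assume $q>q_0$ and $|Z|\ge2$. Apply Lemma 12 to $Y=\bigcup_aY_a$. Since $|Y|=O(q)$, a large enough constant $r$ gives $|S|\le q/2$. If $Y\subseteq S$, output $Q\cup S$, which contains every $P'_a$.

Otherwise, attach each data point $p$ to the part $I(p)$ that contains its nearest point of $Y\setminus S$. Put
$$\operatorname{cost}(p,a)=\operatorname{dist}\big(p,\ Q\cup S\cup(Y_a\cap I(p))\big)^2.$$
We claim that $\operatorname{cost}(p,a)\le\operatorname{dist}(p,P_a')^2$. This is immediate unless the nearest center of $P'_a$ lies in another part. In that case, the ball around $p$ through that center meets two parts, so it contains a point of $S$.

Now choose a probability vector $(\xi_{I,a})_a$ for each part $I$, subject to
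$$\frac1{|A_j|}\sum_{p\in A_j}\sum_a\xi_{I(p),a}\operatorname{cost}(p,a)\le c'\quad(j\in[m]),\qquad\sum_{I,a}\xi_{I,a}|Y_a\cap I|\le k-q-|Q|.$$
The choice $\xi_{I,a}=\pi_a$ is feasible. Take a vertex. Apart from nonnegativity and one equality per part, there are only $m+1$ constraints. Hence at most $m+1$ parts have a fractional vector.

Open $Q$, $S$ and all points of the fractional parts. In each other part $I$, open $Y_a\cap I$ for the chosen $a$. Every group then has cost at most $c'$. The number of centers is at most
$$k-q+q/2+(m+1)r\le k,$$
provided $q_0\ge2(m+1)r$. Lemma 4 and a rescaling of $\epsilon$ finish the proof. ∎

## 5 Discussion

For a fixed number of groups, the approximation ratio of fair $k$-means need not grow with $m$. In fixed dimension, it can be made arbitrarily close to one. These guarantees are theoretical, since the exponents in the running times depend on $m$ and $\epsilon$. Either output can be used to initialize Fair-Lloyd [11], whose iterations do not increase $\Phi$.

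We do not claim that $14/5$ is optimal. We also leave open whether the reduction of Theorem 2 extends to unbounded dimension, where the separators of Lemma 12 are no longer small.

## References

1. M. Abbasi, A. Bhaskara, S. Venkatasubramanian. Fair clustering via equitable group representations. FAccT 2021.
2. F. Abbasi et al. Parameterized approximation schemes for clustering with general norm objectives. FOCS 2023.
3. A. Anand et al. Spectral dual fitting for $k$-means. arXiv:2607.14654.
4. P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. FOCS 2010.
5. V. Bhattiprolu, S. Har-Peled. Separating a Voronoi diagram via local search. SoCG 2016.
6. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046.
7. J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229.
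8. V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. STOC 2025.
9. V. Cohen-Addad, P. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. FOCS 2016.
10. Z. Friggstad, M. Rezapour, M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. FOCS 2016.
11. M. Ghadiri, S. Samadi, S. Vempala. Socially fair $k$-means clustering. arXiv:2006.10085.
12. M. Ghadiri, M. Singh, S. Vempala. Constant-factor approximation algorithms for socially fair $k$-clustering. arXiv:2206.11210.
13. M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
14. K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. STOC 2002.
15. T. Kanungo et al. A local search approximation algorithm for $k$-means clustering. SoCG 2002.
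16. R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.
17. S. Li, O. Svensson. Approximating $k$-median via pseudo-approximation. STOC 2013.
18. Y. Makarychev, A. Vakilian. Approximation algorithms for socially fair clustering. COLT 2021.
19. OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
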